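# BOUNDED-DEGREE ROOTED TREE AND THE 5/4 THRESHOLD AT THE ROOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the bounded-degree rooted tree polytope, in edge variables, when the root is an articulation node. Kerivin and Zhao state that the polytopes of the two parts, together with the capacity inequality of the root, describe the whole polytope. We show that this is false, and we determine exactly the worst-case ratio of the resulting relaxation over edge weights of arbitrary sign. The ratio is always less than $5/4$ and can be arbitrarily close to it. Our main result is that no small linear program does better. We construct graphs with $O(n^2)$ edges whose two parts have totally unimodular descriptions of linear size. For every $\varepsilon>0$ and all large $n$, any extended formulation with ratio $5/4-\varepsilon$ on these graphs has at least $2^{n^{\kappa}}$ inequalities, where $\kappa=\kappa(\varepsilon)>0$.

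**Keywords:** Bounded-Degree Rooted Tree; Polytope; Decomposition; Extended Formulation; Integrality Gap

**Mathematics Subject Classification.** 52B05, 68Q17, 90C27, 90C57

## 1. Introduction

Let $G=(V,E)$ be a connected graph with a *root* $r$ and a positive integer *capacity* $c_v$ at each node $v$. An edge set is *feasible* if it is empty, or if it forms a tree containing $r$ in which every node $v$ has degree at most $c_v$. The *Bounded-Degree Rooted Tree (BDRT) polytope* $\mathcal B(G)$ is the convex hull of the incidence vectors of the feasible sets. The *Maximum-Weight Bounded-Degree Rooted Tree Problem* (MWBDRTP) asks for a feasible set of maximum weight, where the weights may have either sign.

Kerivin and Zhao [15] described $\mathcal B(G)$ by totally dual integral (TDI) systems on trees and cycles, and then considered how such descriptions might be combined. Suppose that $G$ is the 1-sum of $G_1$ and $G_2$ at $r$. Let both parts inherit their capacities from $G$, and put

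$$P_R(G)=\{\mathbf x\in\mathbb R^E:\ \mathbf x^1\in\mathcal B(G_1),\ \mathbf x^2\in\mathcal B(G_2),\ \mathbf x(\delta(r))\le c_r\},$$

where $\mathbf x^i$ is the restriction of $\mathbf x$ to $G_i$. Theorem 5.1 of [15] asserts that $P_R(G)=\mathcal B(G)$. We show that this fails on a graph with six nodes, and we determine how much of it can be saved. The polytope $P_R(G)$ approximates $\mathcal B(G)$ within a factor $5/4$. In the worst case, no linear program with polynomially many inequalities achieves a smaller constant, even if it uses additional variables and both parts have totally unimodular descriptions. The TDI results of [15] do not depend on its Theorem 5.1 and are not affected.

It is known that one cardinality constraint can make an easy problem hard. Covering the most edges of a bipartite graph with a given number of nodes is NP-hard [1, 13], and the exact bipartite matching polytope has exponential extension complexity [12]. These results concern exact solutions, whereas we obtain a sharp threshold for approximation. Our upper bound rounds a mixture of two solutions, as is usual in Lagrangian relaxation (see, e.g., [11]).

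Lower bounds for approximate extended formulations were developed in [3], following Yannakakis [21]. Chan et al. [6] and Kothari et al. [16] transferred Sherali–Adams gaps for constraint satisfaction problems to arbitrary linear programs. Braun et al. [4] treated balanced separators with non-uniform demands. The transfer theorems place a hard instance on a small part of the variables. We cannot use them directly, because the root capacity counts all root edges together, and our weights must be hard on almost all of these edges at once.

We therefore randomly relabel one fixed expander and test a nonnegative factorization against local distributions. This follows the general plan of Brown-Cohen and Raghavendra [5] for random constraint satisfaction problems. The local distributions are a version of those of Charikar et al. [7]. The restriction argument comes from [9, 10], and the use of hypercontractivity is in the spirit of [8].

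The paper is organized as follows. Section 2 gives the counterexample and the exact worst-case ratio of $P_R(G)$. Section 3 introduces a family of 1-sums of totally unimodular instances and shows that their polytopes have exponential extension complexity. Section 4 proves the main result, the unconditional lower bound for ratio $5/4-\varepsilon$.

We end this introduction with some notation. The set of edges at a node $v$ is $\delta(v)$, the incidence vector of $F\subseteq E$ is $\mathbf x^F$, and $\mathbf x(F)=\sum_{e\in F}x_e$. We write $[n]=\{1,\dots,n\}$. A polyhedron $Q\supseteq\mathcal B(G)$ has *ratio* at most $\gamma$ if $Q\subseteq\gamma\,\mathcal B(G)$. Equivalently,

$$\max\{\mathbf{wx}:\mathbf x\in Q\}\le\gamma\max\{\mathbf{wx}:\mathbf x\in\mathcal B(G)\}\qquad\text{for all }\mathbf w\in\mathbb R^E.$$

The *extension complexity* $\operatorname{xc}(Q)$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. Equations are not counted. In all our examples every node and edge belongs to some feasible tree, as is assumed in [15].

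## 2. Decomposition at the root

### 2.1. A counterexample

Let $G_1$ be the complete bipartite graph with sides $\{r,s\}$ and $\{v_1,v_2,v_3\}$, and let $G_2$ be a single edge $rz$. Set $c_r=c_s=3$, $c_{v_1}=2$ and $c_{v_2}=c_{v_3}=c_z=1$.

**Proposition 2.1.** *For this graph, $P_R(G)\ne\mathcal B(G)$.*

*Proof.* We first check that

$$\mathbf x(\delta(r))+x_{sv_2}+x_{sv_3}-x_{sv_1}\le3\tag{1}$$

is valid for $\mathcal B(G)$. A feasible set that contains $sv_2$ or $sv_3$ also contains $sv_1$. Hence the last three terms have a positive sum only if all of $\delta(s)$ is used. In that case their sum is $1$ and the root has degree at most $2$.

Now let $x_{rv_1}=x_{rz}=1$, and let all other coordinates be $1/2$. Then $\mathbf x^1$ is the midpoint of the feasible sets $\{rv_1\}\cup\delta(s)$ and $\{rv_1,rv_2,rv_3\}$, and $\mathbf x(\delta(r))=3$. So $\mathbf x\in P_R(G)$, but the left-hand side of (1) equals $7/2$. □

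The proof in [15] assumes that if a face of one part meets a hyperplane on which the root degree is an integer, then it contains an integral point of that hyperplane. The two trees above span an edge of $\mathcal B(G_1)$ along which the root degree goes from $1$ to $3$, so this assumption fails.

### 2.2. The worst-case ratio

For positive integers $d$ and $c_r$, let $g=\min\{d,c_r\}-1$ and define

$$\gamma(d,c_r)=\begin{cases}1&\text{if }g\le1,\\[2pt] 1+\dfrac{\lfloor g^2/4\rfloor}{g\,c_r}&\text{if }g\ge2.\end{cases}$$

One has $\gamma(d,c_r)<5/4$, and $\gamma(d,d)$ tends to $5/4$ as $d$ grows.

**Lemma 2.2.** *Let $F$ form a tree that has $m>c_r$ edges at $r$ and respects all other capacities. Then $\frac{c_r}{m}\mathbf x^F\in\mathcal B(G)$.*

*Proof.* The tree splits at $r$ into $m$ branches. The union of $c_r$ branches chosen uniformly at random is feasible, and it contains each edge of $F$ with probability $c_r/m$. □

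**Theorem 2.3.** *Suppose that at most $d$ edges join $r$ to each component of $G-r$. Then*

$$\mathcal B(G)\subseteq P_R(G)\subseteq\gamma(d,c_r)\,\mathcal B(G).$$

*For all $d\ge3$ and $c_r\ge3$, there is a series-parallel graph satisfying this hypothesis for which the factor cannot be reduced.*

*Proof.* The first inclusion is clear. For the second, let $H_1,\dots,H_k$ be the subgraphs induced by $r$ and one component of $G-r$. Put $\Pi=\mathcal B(H_1)\times\dots\times\mathcal B(H_k)$. The polytope $P_R(G)$ is contained in $\Pi\cap\{\mathbf x(\delta(r))\le c_r\}$, so it suffices to consider a vertex $\mathbf x$ of this intersection.

If $\mathbf x$ is a vertex of $\Pi$, then $\mathbf x\in\mathcal B(G)\subseteq\gamma(d,c_r)\mathcal B(G)$, since $\mathbf 0\in\mathcal B(G)$. Otherwise $\mathbf x(\delta(r))=c_r$ and $\mathbf x$ lies inside an edge of $\Pi$. The ends $\mathbf x^F$ and $\mathbf x^{F'}$ of this edge have root degrees $c_r-\alpha$ and $c_r+\beta$ for some positive integers $\alpha,\beta$, and

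$$\mathbf x=\frac{\beta}{\alpha+\beta}\,\mathbf x^F+\frac{\alpha}{\alpha+\beta}\,\mathbf x^{F'}.\tag{2}$$

The sets $F$ and $F'$ differ in only one $H_i$, where their restrictions are adjacent vertices of $\mathcal B(H_i)$. The restriction of $F'$ has at least two branches. It is therefore the disjoint union of two nonempty feasible sets, and so it is not adjacent to $\mathbf 0$. Hence the restriction of $F$ is nonempty. The two root degrees in $H_i$ thus lie between $1$ and $\min\{d,c_r\}$, which gives $2\le\alpha+\beta\le g$.

The set $F$ is feasible, and Lemma 2.2 applies to $F'$. By (2),

$$\mathbf x\in\Big(\frac{\beta}{\alpha+\beta}+\frac{\alpha}{\alpha+\beta}\cdot\frac{c_r+\beta}{c_r}\Big)\mathcal B(G)=\Big(1+\frac{\alpha\beta}{(\alpha+\beta)c_r}\Big)\mathcal B(G).$$

The quantity $\alpha\beta/(\alpha+\beta)$ increases in both variables, so it is at most $\lfloor g^2/4\rfloor/g$. This proves the second inclusion.

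For tightness, let $\alpha=\lfloor g/2\rfloor$ and $\beta=\lceil g/2\rceil$. Let $G_1$ be the complete bipartite graph with sides $\{r,s\}$ and $\{v_1,\dots,v_{g+1}\}$, where $c_s=g+1$, $c_{v_1}=2$ and $c_{v_j}=1$ for $j\ge2$. Let $G_2$ be a star with $c_r-1-\alpha$ edges at $r$. Give weight $1$ to every edge at $r$, weight $\alpha$ to $sv_j$ for $j\ge2$, and weight $-(g-1)\alpha$ to $sv_1$.

A feasible set containing $\delta(s)$ uses only one root edge of $G_1$, so it weighs at most $1+\alpha+(c_r-1-\alpha)=c_r$. In any other feasible set the edges at $s$ have nonpositive total weight, because none of them can be used without $sv_1$. Such a set also weighs at most $c_r$.

Now take $F=\{rv_1\}\cup\delta(s)\cup E(G_2)$ and $F'=\delta(r)$. Their root degrees are $c_r-\alpha$ and $c_r+\beta$, and their weights are $c_r$ and $c_r+\beta$. The point (2) belongs to $P_R(G)$ and has weight $c_r+\alpha\beta/g=\gamma(d,c_r)\,c_r$. □

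**Corollary 2.4.** *The equality $P_R(G)=\mathcal B(G)$ holds if $c_r\le2$, or if every block of $G$ has at most two edges at $r$.* □

## 3. A 1-sum of two totally unimodular instances

### 3.1. The graphs and their weights

Let $X=[n]\times\{-1,1\}$. The graph $G_1$ has nodes $r$, $h$, $u_a$, $v_b$ and $o_{ab}$, and edges

$$rh,\qquad ru_a,\qquad hv_b,\qquad u_ao_{ab},\qquad v_bo_{ab}\qquad(a,b\in X).$$

Each node $o_{ab}$ has capacity $1$. Every other node has capacity equal to its degree in $G_1$, so $c_r=2n+1$. The graph $G_2$ is a star with $n$ edges at $r$ and leaves of capacity $1$. Let $G^n$ be the 1-sum of $G_1$ and $G_2$ at $r$. It has $8n^2+5n+1$ edges.

**Proposition 3.1.** *The polytope $\mathcal B(G_2)$ is a unit cube. The polytope $\mathcal B(G_1)$ is described by $\mathbf 0\le\mathbf x\le\mathbf 1$ and*

$$x_{u_ao_{ab}}\le x_{ru_a},\qquad x_{v_bo_{ab}}\le x_{hv_b}\le x_{rh},\qquad x_{u_ao_{ab}}+x_{v_bo_{ab}}\le1\qquad(a,b\in X).\tag{3}$$

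*This system is totally unimodular, and hence TDI.*

*Proof.* The first claim holds because $n\le c_r$. Deleting the nodes $o_{ab}$ from $G_1$ leaves a tree, each $o_{ab}$ can only be used as a leaf, and no other capacity is binding. So the $0/1$ solutions of (3) are exactly the feasible sets. Negate the columns of the edges $ru_a$ and $u_ao_{ab}$. Every row then has at most one entry $1$, at most one entry $-1$, and no other nonzero entry. Such a matrix is totally unimodular. □

In particular, $P_R(G^n)$ is given by $O(n^2)$ inequalities, and it has ratio less than $5/4$ by Theorem 2.3.

Given a nonnegative matrix $p\in\mathbb R^{X\times X}$, write $p(S,T)=\sum_{a\in S,\,b\in T}p_{ab}$. Define the weight vector $\mathbf w^p$ by giving weight $0$ to $rh$, weight $1$ to each edge of $G_2$, and

$$w^p_{ru_a}=1-p(\{a\},X),\qquad w^p_{hv_b}=\tfrac12-p(X,\{b\}),\qquad w^p_{u_ao_{ab}}=w^p_{v_bo_{ab}}=p_{ab}.$$

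For $S,T\subseteq X$ with $|S|\le n$, let $F(S,T)$ consist of the following edges:

- $rh$ and all edges of $G_2$;
- $ru_a$ for $a\in S$, and $hv_b$ for $b\in T$;
- $u_ao_{ab}$ for $a\in S$ and $b\in X$;
- $v_bo_{ab}$ for $a\notin S$ and $b\in T$.

This set is feasible in $G^n$.

**Lemma 3.2.** *Let $F$ be feasible in $G^n$. Put $S=\{a:ru_a\in F\}$, $T=\{b:hv_b\in F\}$ and $j=|F\cap E(G_2)|$. Then*

$$\mathbf w^p\mathbf x^F\le|S|+\tfrac12|T|+j-p(S,T),\tag{4}$$

*with equality if $F=F(S,T)$. Moreover, if $p(S,T)\ge|S||T|/(2n)-\Delta$ for all $S,T\subseteq X$, then every feasible set weighs at most $2n+1+\Delta$.*

*Proof.* A node $o_{ab}$ can be reached only if $a\in S$ or $b\in T$, and it then contributes $p_{ab}$. These nodes contribute at most $p(S,X)+p(X,T)-p(S,T)$ in total, with equality for $F(S,T)$. This gives (4).

Under the additional hypothesis, the right-hand side of (4) is at most

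$$|S|+j+\frac{|T|}{2}\Big(1-\frac{|S|}{n}\Big)+\Delta.$$

If $|S|\ge n$, the third term is nonpositive and $|S|+j\le c_r=2n+1$. If $|S|<n$, the third term is at most $n-|S|$ and $j\le n$. □

### 3.2. Exact formulations and computational hardness

**Proposition 3.3.** $\operatorname{xc}(\mathcal B(G^n))=2^{\Theta(n)}$.

*Proof.* Fixing the variables of $\delta(r)$ writes $\mathcal B(G^n)$ as the convex hull of at most $2^{3n+1}$ faces of $\mathcal B(G_1)\times\mathcal B(G_2)$. Each has $O(n^2)$ facets, so disjunctive programming [2] gives the upper bound.

For the lower bound, take the face on which $rh$ and all edges of $G_2$ are used and $\mathbf x(\delta(r))=c_r$. Its vertices have $|S|=n$, in the notation of Lemma 3.2. On this face the inequalities

$$\sum_{a\in X}\mathbf x(\delta(o_{ab}))\le n+n\,x_{hv_b}\qquad(b\in X)$$

are valid. Pass to the face where they are all tight. At its vertices the linear function $m_{ab}=x_{ru_a}+x_{hv_b}-\mathbf x(\delta(o_{ab}))$ equals the product $x_{ru_a}x_{hv_b}$. Hence $x_{ru_a}+x_{hv_a}-2m_{aa}\ge0$ is valid there, and making it tight for every $a$ forces $S=T$.

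The resulting face contains $F(S,S)$ for every $S$ with $|S|=n$. Its image under $(m_{ab})_{a,b\in[n]\times\{1\}}$ is therefore the correlation polytope $\operatorname{conv}\{yy^{\mathsf T}:y\in\{0,1\}^n\}$. That polytope has extension complexity $2^{\Omega(n)}$ (see [14]). □

The same weights give a conditional result for all polynomial-time algorithms. It is not used in Section 4.

**Proposition 3.4.** *Assume the Small Set Expansion Hypothesis* [20]*. For every $\varepsilon\in(0,1/4)$, it is NP-hard to approximate the optimal value of MWBDRTP on the graphs $G^n$ within a factor $5/4-\varepsilon$.*

*Proof.* Under this hypothesis, Manurangsi [18, Lemma 9] proved the following for every $\eta>0$. Given a bipartite graph with $N$ nodes on each side, it is NP-hard to distinguish whether it contains $K_{(1/2-\eta)N,(1/2-\eta)N}$ or contains no $K_{\eta N,\eta N}$. By duplicating all nodes we may assume $N=2n$. Identify each side with $X$, and set $p_{ab}=0$ for edges and $p_{ab}=1$ for non-edges.

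In the first case some set $F(S,T)$ weighs at least $(5/2-3\eta)n$. In the second case, deleting from $T$ an element $b$ with $p(S,\{b\})>0$ increases the right-hand side of (4). We may thus bound that expression assuming $p(S,T)=0$. Then $|S|<2\eta n$ or $|T|<2\eta n$, so every feasible set weighs at most $(2+2\eta)n+1$. It remains to take $\eta$ small. □

## 4. Approximate extended formulations

In this section we show that the ratio of $P_R(G^n)$ cannot be improved by a constant with any small linear program.

**Theorem 4.1.** *For every $\varepsilon\in(0,1/4)$ there is $\kappa>0$ such that, for all sufficiently large $n$, every polyhedron $Q$ with*

$$\mathcal B(G^n)\subseteq Q\subseteq(5/4-\varepsilon)\,\mathcal B(G^n)$$

*satisfies $\operatorname{xc}(Q)\ge2^{n^\kappa}$.*

We construct weights whose true optimum is about $2n$, but for which local distributions suggest a value of about $5n/2$. We then show that, after a random relabeling, a small linear program cannot rule out the larger value. The proof of Theorem 4.1 is given at the end of the section.

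### 4.1. An expander and its local distributions

Put $\eta=\varepsilon/10$, and fix a prime $q\equiv1\pmod4$ with $2\sqrt q/(q+1)\le\eta$. We use the following theorem of Lubotzky, Phillips and Sarnak [17]. For every sufficiently large prime $q'\equiv1\pmod{4q}$, there is a $(q+1)$-regular graph on $n'=q'(q'^2-1)/2$ nodes with girth at least $2\log_qq'$. Apart from the simple eigenvalue $q+1$, all its adjacency eigenvalues have absolute value at most $2\sqrt q$.

By the prime number theorem for arithmetic progressions, for large $n$ we can choose $q'$ with $(1-\eta)n\le n'\le n$. Adding $n-n'$ isolated nodes gives a graph $H$ on $[n]$ with girth at least $\frac23\log_qn$. Let $A$ be its adjacency matrix divided by $q+1$.

Set $L=\lfloor\frac14\log_qn\rfloor$, so that the girth exceeds $2L$. Call two distinct nodes *near* if their distance is less than $L$. Each node is near at most $q^L\le n^{1/4}$ others.

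Fix $\rho\in(0,1)$ with $\arccos(\rho^3)\le\pi\eta$, and fix $\kappa>0$ with

$$10\kappa<\min\Big\{\frac34,\ \frac{\log(1/\rho)}{4\log q}\Big\}.$$

Let $K=\lceil n^{2\kappa}\rceil$ and $\theta=4Kn^{-3/4}$. For large $n$ we have $K,L\ge3$ and

$$12K\le n,\qquad(2K)^5L^2\rho^L\le1-\rho,\qquad\theta\le(16K)^{-4}.\tag{5}$$

**Lemma 4.2.** *There are distributions $D_W$ of vectors $z\in\{-1,1\}^W$, for all $W\subseteq[n]$ with $|W|\le2K$, such that*

1. *$D_{W'}$ is the marginal of $D_W$ whenever $W'\subseteq W$;*
2. *if $i\in W$ is near no other node of $W$, then $z_i$ is uniform and independent of the other coordinates;*
3. *$\Pr[z_i=z_j]\le\eta$ if $A_{ij}>0$, and $\Pr[z_i\ne z_j]\le\eta$ if $(A^2)_{ij}>0$.*

*Proof.* Let $C_{ij}=(-\rho)^{\operatorname{dist}(i,j)}$ if $\operatorname{dist}(i,j)<L$, and $C_{ij}=0$ otherwise. Put $\Sigma=\rho C+(1-\rho)\mathrm{Id}$. We claim that the principal submatrix $\Sigma_W$ is positive semidefinite whenever $|W|\le2K$.

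By the girth bound, two nodes are joined by at most one path of length at most $L$, and such a path is a shortest path. Consider the subgraph formed by $W$ and the shortest paths between its near pairs. It has at most $(2K)^2L$ nodes. Keep each of its edges independently with probability $\rho$. The event $\mathcal E$ that some path of length $L$ is kept has probability at most $\zeta=(2K)^4L^2\rho^L$.

Define a random matrix $Y$ indexed by $W$. Its entry $Y_{ij}$ is $(-1)^{\operatorname{dist}(i,j)}$ if $\operatorname{dist}(i,j)<L$ and the shortest path from $i$ to $j$ is kept, and is $0$ otherwise. Then $\mathbb E\,Y=C_W$.

Outside $\mathcal E$, the kept edges form a forest whose paths all have length less than $L$. In that case $Y$ is a sum of matrices $\chi\chi^{\mathsf T}$, one for each component, where $\chi$ is a proper $\pm1$ colouring of the component restricted to $W$. So $Y$ is positive semidefinite outside $\mathcal E$.

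It follows that $C_W$ differs from a positive semidefinite matrix by at most $\zeta$ in each entry. By (5), its least eigenvalue is at least $-2K\zeta\ge-(1-\rho)$. This proves the claim.

Let $D_W$ be the distribution of the signs of a centred Gaussian vector with covariance matrix $\Sigma_W$. All variances equal $1$. Property 1 is immediate. Property 2 holds because jointly Gaussian variables with zero covariance are independent. Finally, $\Pr[z_i\ne z_j]=\arccos(\Sigma_{ij})/\pi$, where $\Sigma_{ij}=-\rho^2$ at distance one and $\Sigma_{ij}=\rho^3$ at distance two. This gives Property 3. □

Define a symmetric nonnegative matrix $p$ on $X$ by

$$p_{(i,\tau),(j,\tau')}=\begin{cases}\frac12A_{ij}&\text{if }\tau\ne\tau',\\[2pt]\frac12(A^2)_{ij}&\text{if }\tau=\tau'.\end{cases}$$

Its row sums are at most $1$.

**Lemma 4.3.** *For all $S,T\subseteq X$, one has $p(S,T)\ge|S||T|/(2n)-6\eta n$.*

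*Proof.* Let $X'$ consist of the $2n'$ pairs $(i,\tau)$ with $i$ not isolated. On $X'$, the matrix $p$ acts as $(A^2+A)/2$ on vectors that are even in $\tau$, and as $(A^2-A)/2$ on vectors that are odd in $\tau$. Hence the constant vector has eigenvalue $1$, and all other eigenvalues have absolute value at most $\eta$. For $S,T\subseteq X'$ this gives

$$p(S,T)\ge\frac{|S||T|}{2n'}-\eta\sqrt{|S||T|}\ge\frac{|S||T|}{2n}-2\eta n.$$

Since $|X\setminus X'|\le2\eta n$, intersecting arbitrary sets $S,T$ with $X'$ decreases $|S||T|/(2n)$ by at most $4\eta n$. □

### 4.2. Random relabelings

Let $\Omega$ be the set of pairs $\omega=(\varphi,\sigma)$, where $\varphi$ is a permutation of $[n]$ and $\sigma\in\{-1,1\}^n$. We give $\Omega$ the uniform distribution.

Every function $f:\{-1,1\}^n\to\mathbb R$ has a Fourier expansion $f(y)=\sum_{U\subseteq[n]}\hat f(U)y^U$, where $y^U=\prod_{i\in U}y_i$. Let $\mu(W)$ be the expectation of $z^W$ under $D_W$, and define the linear functional

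$$\Lambda_\omega(f)=\sum_{|U|\le2K}\hat f(U)\,\sigma^U\mu(\varphi(U)).\tag{6}$$

If $f$ depends only on a set $I$ of at most $2K$ coordinates, then $\Lambda_\omega(f)$ is the expectation of $f(y)$ with $y_i=\sigma_iz_{\varphi(i)}$ and $z\sim D_{\varphi(I)}$. In particular, $\Lambda_\omega(1)=1$.

The next lemma says that $\Lambda_\omega$ is almost nonnegative, on average, on any fixed bounded nonnegative function. Its proof uses Bonami's inequality [19, Theorem 9.21]. If $Z$ is a polynomial of degree at most $\ell$ in independent uniform signs, then

$$\|Z\|_K\le K^{\ell/2}\|Z\|_2.\tag{7}$$

We also need a standard consequence. Let $f$ take values in $[0,1]$ and have mean $\bar f$, and let $f_\ell$ be its homogeneous part of degree $\ell$. Hölder's inequality and (7) give $\|f_\ell\|_2^2=\mathbb E[ff_\ell]\le\bar f^{\,1-1/K}K^{\ell/2}\|f_\ell\|_2$. Considering the cases $\bar f\ge2^{-K}$ and $\bar f<2^{-K}$ separately, we obtain

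$$\|f_\ell\|_2\le2K^{\ell/2}\big(\bar f+2^{-K}\big).\tag{8}$$

**Lemma 4.4.** *For every $f:\{-1,1\}^n\to[0,1]$,*

$$\mathbb E_\omega\max\{0,-\Lambda_\omega(f)\}\le3\cdot2^{-K/2}.$$

*Proof.* Let $\Gamma=\{\omega:\Lambda_\omega(f)<-2^{1-K}\}$. Parseval's identity in $\sigma$ gives $\mathbb E_\omega\Lambda_\omega(f)^2\le1$. By the Cauchy–Schwarz inequality, the expectation in the statement is at most $2^{1-K}+\Pr[\Gamma]^{1/2}$. It therefore suffices to prove $\Pr[\Gamma]<2^{-K}$. Suppose that $\Pr[\Gamma]\ge2^{-K}$. We will find a subset of $\Gamma$ on which $\Lambda_\omega(f)$ has average at least $-2^{1-K}$, which is a contradiction.

*Step 1: a restriction.* A *restriction on $I\subseteq[n]$* is a nonempty subset of $\Omega$ obtained by prescribing $\varphi(i)$ and $\sigma_i$ for all $i\in I$. Choose $I$ and a restriction $R$ on $I$ that maximize $2^{-|I|}\Pr[\Gamma\mid R]$. Put $\alpha=\Pr[\Gamma\mid R]$ and $\Gamma'=\Gamma\cap R$. Comparison with $I=\emptyset$ gives

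$$|I|\le K,\qquad\alpha\ge2^{-K}.$$

In the rest of the proof, $U$ denotes a subset of $[n]\setminus I$. For any restriction $R'\subseteq R$ on $I\cup U$, maximality gives $\Pr[\Gamma\mid R']\le2^{|U|}\alpha$. By Bayes' rule,

$$\Pr[R'\mid\Gamma']\le2^{|U|}\Pr[R'\mid R].\tag{9}$$

*Step 2: tied sets.* Call $U$ *tied* if, for every $i\in U$, the node $\varphi(i)$ is near another node of $\varphi(U\cup I)$. We claim that, for $|U|=\ell$ with $1\le\ell\le2K$,

$$\Pr[U\text{ is tied}\mid\Gamma']\le4^\ell\theta^{\ell/2}.\tag{10}$$

Form a graph on $U\cup\{*\}$. Join $i$ and $i'$ if their images are near, and join $i$ to $*$ if $\varphi(i)$ is near a node of $\varphi(I)$. If $U$ is tied, no element of $U$ is isolated. Properly 2-colour a spanning forest of this graph, and let $U'$ be the larger colour class within $U$. Then $|U'|\ge\ell/2$, and every node of $\varphi(U')$ is near a node of $\varphi((U\setminus U')\cup I)$.

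For a fixed $U'$, condition on $R$, expose $\varphi$ on $U\setminus U'$, and then expose it on $U'$ one element at a time. Each of the latter images has the required property with conditional probability at most $3Kn^{1/4}/(n-3K)\le\theta$. A union bound over $U'$ gives $\Pr[U\text{ is tied}\mid R]\le2^\ell\theta^{\ell/2}$. Together with (9), this proves (10).

*Step 3: one Fourier level.* Let $1\le\ell\le2K$. For $|U|=\ell$, let $\beta_U$ be a real number, and let $\psi_U(\varphi)\in[-1,1]$ vanish unless $U$ is tied. We claim that $Z=\sum_{|U|=\ell}\beta_U\psi_U(\varphi)\sigma^U$ satisfies

$$\big|\mathbb E[Z\mid\Gamma']\big|\le2\cdot8^{-\ell}K^{-\ell/2}\Big(\sum_U\beta_U^2\Big)^{1/2}.\tag{11}$$

Given $R$, the signs outside $I$ are uniform and independent of $\varphi$. Put $\alpha(\varphi)=\Pr[\Gamma\mid R,\varphi]$ and $v(\varphi)=(\sum_U\beta_U^2\psi_U(\varphi)^2)^{1/2}$. Hölder's inequality and (7) give

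$$\mathbb E\big[\mathbf 1_\Gamma|Z|\ \big|\ R,\varphi\big]\le K^{\ell/2}\,v(\varphi)\,\alpha(\varphi)^{1-1/K}.$$

Average over $\varphi$, and apply the Cauchy–Schwarz and Jensen inequalities. This yields

$$\begin{aligned}\alpha\,\big|\mathbb E[Z\mid\Gamma']\big|&\le K^{\ell/2}\,\mathbb E\big[v(\varphi)^2\alpha(\varphi)\mid R\big]^{1/2}\,\mathbb E\big[\alpha(\varphi)^{1-2/K}\mid R\big]^{1/2}\\&\le K^{\ell/2}\,\alpha^{1-1/K}\,\mathbb E\big[v(\varphi)^2\mid\Gamma'\big]^{1/2}.\end{aligned}$$

Here $\alpha^{-1/K}\le2$. By (10) and (5), we have $\mathbb E[v(\varphi)^2\mid\Gamma']\le(8K)^{-2\ell}\sum_U\beta_U^2$. This proves (11).

*Step 4: summation.* Write each index set in (6) as $J\cup U$, with $J\subseteq I$ and $U\cap I=\emptyset$. Let $\Lambda'$ be the sum of the terms with $|U|\le K$, and let $\Lambda''$ be the sum of the others.

Consider $\Lambda''$ first. For fixed $J$ and $\ell$ with $K<\ell\le2K-|J|$, apply (11) with $\beta_U=\hat f(J\cup U)$ and $\psi_U=\sigma^J\mu(\varphi(J\cup U))$. The sign $\sigma^J$ is constant on $R$, and $\psi_U$ vanishes unless $U$ is tied, by Property 2 of Lemma 4.2. Since $\sum_U\beta_U^2\le1$,

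$$\big|\mathbb E[\Lambda''\mid\Gamma']\big|\le2^K\sum_{\ell>K}2\cdot8^{-\ell}\le2^{-K}.\tag{12}$$

In $\Lambda'$, every $J\subseteq I$ occurs with every $U$ of size at most $K$, because $|I|\le K$. For $\xi\in\{-1,1\}^I$, let $f^\xi$ be obtained from $f$ by fixing the coordinates in $I$ to $\xi$. Then

$$\widehat{f^\xi}(U)=\sum_{J\subseteq I}\hat f(J\cup U)\,\xi^J.$$

Let $z\sim D_{\varphi(I\cup U)}$, and let $\nu_\xi$ be the probability that $\sigma_iz_{\varphi(i)}=\xi_i$ for all $i\in I$. By Property 1, $\nu_\xi$ does not depend on $U$ and is the same for all $\omega\in R$. If $\nu_\xi>0$, let $\psi^\xi_U(\varphi)$ be the conditional expectation of $z^{\varphi(U)}$ given this event. Summing over $J$ gives, on $R$,

$$\Lambda'=\sum_{\xi:\,\nu_\xi>0}\nu_\xi\sum_{|U|\le K}\widehat{f^\xi}(U)\,\psi^\xi_U(\varphi)\,\sigma^U.$$

We have $\psi^\xi_\emptyset=1$ and $|\psi^\xi_U|\le1$. By Property 2, $\psi^\xi_U$ vanishes unless $U$ is tied. Let $m_\xi\ge0$ be the mean of $f^\xi$. By (11) and (8), the average of the inner sum over $\Gamma'$ is at least

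$$m_\xi-\sum_{\ell\ge1}4\cdot8^{-\ell}\big(m_\xi+2^{-K}\big)=\tfrac37m_\xi-\tfrac47\,2^{-K}\ge-2^{-K}.$$

As $\sum_\xi\nu_\xi=1$, it follows that $\mathbb E[\Lambda'\mid\Gamma']\ge-2^{-K}$. Together with (12), this gives $\mathbb E[\Lambda_\omega(f)\mid\Gamma']\ge-2^{1-K}$, contrary to the definition of $\Gamma$. □

### 4.3. The lower bound

*Proof of Theorem 4.1.* For $\omega=(\varphi,\sigma)$, define

$$p^\omega_{(i,\tau),(j,\tau')}=p_{(\varphi(i),\sigma_i\tau),(\varphi(j),\sigma_j\tau')},$$

and let $\mathbf w^\omega$ be the weight vector associated with $p^\omega$ in Section 3.1. The matrix $p^\omega$ is a relabeling of $p$, so Lemma 4.3 holds for it too. By Lemma 3.2, for large $n$ every feasible set has $\mathbf w^\omega$-weight at most $(2+7\eta)n$. Since $\varepsilon=10\eta$,

$$\mathbf w^\omega\mathbf x\le(5/4-\varepsilon)(2+7\eta)\,n\le(5/2-2\eta)\,n\qquad\text{for all }\mathbf x\in Q.\tag{13}$$

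For $y\in\{-1,1\}^n$, let $S(y)=\{(i,y_i):i\in[n]\}$, and let $\mathbf x^y$ be the incidence vector of $F(S(y),S(-y))$. By Lemma 3.2, the slack of $\mathbf x^y$ in the inequality $\mathbf w^\omega\mathbf x\le(5/2-2\eta)n$ is

$$M_\omega(y)=p^\omega\big(S(y),S(-y)\big)-2\eta n\le2n.$$

With the substitution $z_{\varphi(i)}=\sigma_iy_i$, one has

$$p^\omega\big(S(y),S(-y)\big)=\frac12\sum_{i,j}\Big(A_{ij}\mathbf 1[z_i=z_j]+(A^2)_{ij}\mathbf 1[z_i\ne z_j]\Big).$$

Each summand depends on at most two coordinates. By Property 3 of Lemma 4.2, the functional $\Lambda_\omega$ takes a value at most $\eta n$ on this function. Therefore

$$\Lambda_\omega(M_\omega)\le-\eta n\qquad\text{for every }\omega\in\Omega.\tag{14}$$

Now take an extended formulation of $Q$ with $t$ inequalities, and fix a preimage of each $\mathbf x^y\in Q$. Let $f_k(y)\ge0$ be the slack of this preimage in the $k$-th inequality, and put $f_0=1$. Applying Farkas' lemma to (13), as in [3, 21], gives numbers $\lambda_k(\omega)\ge0$ such that

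$$M_\omega(y)=\sum_{k=0}^t\lambda_k(\omega)f_k(y)\qquad\text{for all }\omega\text{ and }y.$$

Discard the functions $f_k$ that are identically zero, and rescale the others to have maximum $1$. Then $\lambda_k(\omega)\le\max_yM_\omega(y)\le2n$. By (14),

$$\eta n\le2n\sum_k\max\{0,-\Lambda_\omega(f_k)\}.$$

The functions $f_k$ do not depend on $\omega$. Averaging over $\omega$ and applying Lemma 4.4 gives $\eta\le6(t+1)2^{-K/2}$. Since $K\ge n^{2\kappa}$, we conclude that $t\ge2^{n^\kappa}$ for all sufficiently large $n$. □

Kerivin and Zhao also considered articulation nodes other than the root, and their examples suggested that no simple decomposition exists there. Theorem 4.1 gives a quantitative form of this observation.

**Corollary 4.5.** *The conclusion of Theorem 4.1 also holds for a family of 1-sums at a non-root node, with $O(n^2)$ edges, in which the polytopes of both parts have $O(n^2)$ facets. Here the part not containing the root is rooted at the articulation node.*

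*Proof.* Attach a new root $r'$ to $r$ by one edge, and increase $c_r$ by one. The polytope of $G_1+r'r$ is a pyramid over $\mathcal B(G_1)$, and $\mathcal B(G_2)$ is still a cube. The nonempty feasible sets of the new graph are the sets $F\cup\{r'r\}$ with $F$ feasible in $G^n$. If $r'r$ is given weight $0$, the proof of Theorem 4.1 applies unchanged. □

## 5. Concluding remarks

The decomposition of the BDRT polytope at the root is exact when the root has capacity at most two, or when each block has at most two edges at the root. For all larger values of both parameters it can fail, and its worst-case ratio is $\gamma(d,c_r)<5/4$. Even for two totally unimodular parts, adding polynomially many inequalities and variables cannot in general lower the constant $5/4$.

Several questions remain open. Our lower bounds use negative weights and nodes of unit capacity, and we do not know the threshold when either is excluded. The exponent $\kappa$ obtained here tends to zero with $\varepsilon$, and we have not tried to optimize it. Finally, Theorem 4.1 concerns linear programs only. Proposition 3.4 suggests that the same threshold holds for semidefinite formulations.
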